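# Coverage Bounds for Scene Reconstruction Using a Plenoptic Gradient Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of a scene is recovered by the plenoptic observer of O'Brien, Trumpf, Ila and Mahony. The setting is a smooth convex scene with a nondegenerate colour map, a rectangular field of view, exact data, and estimates that start in a fixed layer next to the scene. For every such scene there is a slow, persistent camera motion under which all estimates converge uniformly, yet every compact cloud of them converges to a set of Hausdorff dimension zero. Conversely, a cloud that fills a slab over a fixed region recovers at least $1/(1+CI)$ times the area of that region, where $I$ is the time integral of the largest error. On a flat wall this bound is sharp up to the value of $C$, and no convergence rate $t^{-\alpha}$ with $\alpha<1$ guarantees positive area.

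## I. Introduction

A reconstruction of a surface has to be both accurate and complete. Its points should lie on the surface, and they should cover it. Stability analysis of an observer usually addresses only the first requirement.

O'Brien, Trumpf, Ila and Mahony [1] introduced an observer that reconstructs a scene from a moving light-field camera. Each point estimate in the field of view descends a photometric error along its line of sight. Their convergence theorem states that each estimate tends to some point of the scene, given a convex scene, a monotone colour map and a persistent motion. The systems viewpoint is developed further in [2]. We are not aware of an earlier result on the size of the set formed by the limits.

Related questions arise elsewhere. Convergence to a continuum of equilibria follows from nontangency conditions [3], of which the cone argument in [1] is an instance. Densities that are singular on an attractor appear in Rantzer's stability theory [4]. Foliations that are not absolutely continuous are well known in dynamics [5]. Densities can be steered by vector fields supported on a fixed region [6] or on movable half-spaces [7]. In those control problems the field is a design variable. Here it is prescribed, and any estimate that is seen approaches the scene exponentially fast.

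In this paper, we show that the convergence theorem of [1] cannot be improved to give coverage, positive area, or even positive Hausdorff dimension. We then show that an integrable error restores a coverage guarantee for solid clouds, and we find the sharp worst-case form of that guarantee. All three results depend on the boundary of the field of view. It can release estimates a few at a time, each along a line of sight chosen by the camera. However, no estimate flows across it while the camera is still, and this makes the process slow.

Section II gives the model and Section III the dynamics near the scene. Section IV states the results, and Section V illustrates the mechanism. The proofs are in the Appendix.

## II. Problem Formulation

### A. Scenes

The environment $\Sigma\subset\mathbb R^3$ is bounded, open and convex. The scene $\Omega=\partial\Sigma$ is smooth, with outward unit normal $n$. The colour map $\beta:\Omega\to[0,1]^3$ is smooth and *nondegenerate*, meaning that its differential is injective. For example, $\beta$ may be the restriction of a similarity of $\mathbb R^3$. In that case the colour and convexity assumptions of [1] both hold.

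For $P$ near $\Omega$, let $y(P)$ be the nearest point of $\Omega$. We call $s(P)=\|P-y(P)\|$ the *height* of $P$. The outer area of $E\subset\Omega$ is written $|E|$.

### B. Cameras

A pose $X=(x,R)$ determines a lens disc $Z(X)$ centred at $x$ and a field of view $V(X)=x+R\mathcal C$. Here $\mathcal C$ is the open cone over a rectangle, and it contains the principal axis.

Let $\mathbf B$ be an open ball centred at $0$ whose closure lies in $\Sigma$. We consider poses for which $\mathbf B$ contains the lens and the part of $V(X)$ up to the minimum working depth of [1]. The closure of this set of poses is a compact set $\mathcal X$. We assume that for some $r_0>0$ the containment holds whenever $\|x\|\le r_0$. The number $r_0$ may be decreased at will.

### C. Photometric Error

Let $\pi(\zeta,P)$ be the point where the ray from $\zeta$ through $P$ meets $\Omega$. Written as an integral over the lens, as in the appendix of [1], the error of an estimate $P$ is

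$$\epsilon(P,X)=\int_{Z(X)}\|\beta(\pi(\zeta,P))-\beta(\pi(x,P))\|^2\,d\zeta .$$

## III. Observer Dynamics

Put $\eta=(P-x)/\|P-x\|$, and let $\chi$ be the indicator of $P\in V(X)$. The observer of [1] is

$$\dot P=-\chi\,(\partial_\eta\epsilon)\,\eta. \tag{1}$$

Lemma 4 provides a layer $N=\{P\in\Sigma:0<s(P)\le s_0\}$, independent of the motion, on which (1) reads

$$\dot P=\chi\,s(P)\,a(P,X)\,\eta, \tag{2}$$

with $a$ smooth and positive on $\mathrm{cl}(N)\times\mathcal X$. We take $s_0$ small enough that $(y,s)$ are smooth coordinates, $\mathrm{cl}(N)$ misses $\mathrm{cl}(\mathbf B)$, and $n(y)\cdot\eta\ge1/C_0$ for some $C_0\ge1$.

The rate $\lambda=a\,n(y)\cdot\eta$ lies between two positive constants $\lambda_-$ and $\lambda_+$. Along solutions,

$$\dot s=-\chi\lambda s,\qquad \|\dot P\|\le-C_0\dot s. \tag{3}$$

Hence $N$ is forward invariant, and for $t\le t'$,

$$\|P_t-P_{t'}\|\le C_0s(P_t),\qquad \|P_t-y(P_{t'})\|\le C_0s(P_t),\qquad \int_0^\infty\chi s\,dt\le\frac{s(P_0)}{\lambda_-}. \tag{4}$$

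Every solution in $N$ has finite length, and so has a limit $L(P_0)$. The *reconstruction* obtained from a cloud $K\subset N$ is $L(K)$.

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

## IV. Theoretical Results

We use the conditions on the motion from [1], applied to estimates in $N$.

**Assumption 1.** The pose $X_t\in\mathcal X$ is continuous in $t$. For every $P_0\in N$, equation (1) has a unique absolutely continuous solution on every interval $[0,t]$.

Existence and uniqueness are assumed in [1]. We prove them for all the motions that we construct.

**Assumption 2.** There are $\rho,\Delta t>0$ such that, for every $P_0\in N$, the closed ball of radius $\rho$ about $P_t$ lies in $V(X_t)$ throughout arbitrarily late intervals of length $\Delta t$.

This is the persistence condition. By (3), it implies $L(N)\subset\Omega$.

A motion satisfying both assumptions is *admissible*. Fix any $v_0>0$. A motion is *gentle* if it is smooth, $\|x_t\|\le r_0$, and its linear and angular speeds are at most $v_0$.

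**Theorem 1.** *For every scene, colour map and camera as in Section II, there is a gentle admissible motion with the following properties.*

1. *The heights $s(P_t)$ tend to zero uniformly over $P_0\in N$.*
2. *For every compact $K\subset N$, the closure of $L(K)$ has Hausdorff dimension zero.*
3. *A single set of Hausdorff dimension zero contains the limit of every solution that ever enters $N$.*

The motion is designed with knowledge of the scene, so this is a worst-case statement. The proof uses only (2), and therefore applies to any other gain or error function that gives dynamics of that form. Softening the boundary of the field of view does not prevent the concentration either (Proposition 8).

To state the converse, define the measure $d\mu=dy\,ds/s$ on $N$. For a Borel set $U\subset\Omega$ of positive area and $0<\sigma\le s_0$, define the *slab*

$$K(U,\sigma)=\{P\in N:y(P)\in U,\ \sigma/2\le s(P)\le\sigma\}.$$

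The largest error and the integrated error of a cloud $K$ are

$$e(t)=\sup_{P_0\in K}s(P_t),\qquad I=\int_0^\infty e(t)\,dt.$$

**Theorem 2.** *In the setting of Section II, there is a constant $C$ such that the following hold for every admissible motion.*

*(a) If a slab $K=K(U,\sigma)$ has $I<\infty$, then every Borel set $E\subset\Omega$ satisfies*

$$\left(\frac{\mu(K\cap L^{-1}(E))}{\mu(K)}\right)^2\le\frac{|E|\,(|U|+CI)}{|U|^2}. \tag{5}$$

*In particular,*

$$|L(K)|\ge\frac{|U|^2}{|U|+CI}. \tag{6}$$

*(b) For every Borel set $K\subset N$ of positive volume, $L(K)$ has packing dimension $2$.*

By (a), when $I<\infty$, the limit of an estimate drawn uniformly from the slab has a density on the scene. Suppose, for instance, that every estimate is in view for at least unit time in each interval of length $T$. Then $I\le C\sigma T$, and the slab over all of $\Omega$ recovers an area of at least $|\Omega|-C\sigma T$. Part (b) shows that the set in Theorem 1 cannot be made countable, or small in packing dimension.

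**Theorem 3.** *Suppose in addition that $\Omega$ contains a flat disc whose centre $o$ is the foot of the perpendicular from $0$ to its plane. Let $U$ be a square in this disc centred at $o$, and let $K=K(U,\sigma)$.*

*(a) For each sufficiently small $U$ there are $c,C,\sigma_1>0$ with the following property. For all $\sigma\le\sigma_1$ and $I_0\ge C\sigma$, some gentle admissible motion has*

$$I\le I_0,\qquad |L(K)|\le\frac{|U|}{1+cI_0}.$$

*(b) For each $\alpha\in(0,1)$, if $U$ and $\sigma$ are sufficiently small, some gentle admissible motion has $e(t)=O(t^{-\alpha})$ and $|L(K)|=0$.*

Thus (6) has the correct order for both small and large $I$. Over the scenes of Section II, a rate $t^{-\alpha}$ guarantees that a slab recovers positive area if $\alpha>1$, and does not if $\alpha<1$.

## V. Example

The mechanism is simplest at the wall of Theorem 3. Take Cartesian coordinates $(y_1,y_2,s)$ with origin $o$, so that the centre of $\mathbf B$ is $(0,0,D)$. Place the camera there, with one face of $V$ in the plane $y_1=0$. Let $o$ be in the relative interior of that face, and let $V$ lie on the side $y_1<0$.

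Now allow the centre to move to $(x_1,0,D)$, where $0\le x_1\le r$. Also allow the camera to turn about the axis through its centre parallel to the $y_2$-axis. The plane of the face meets the wall in a line $y_1=f$, and we call $f$ the *edge*.

The line of sight through $P$ meets the plane of the wall at first coordinate

$$p=\frac{Dy_1-sx_1}{D-s}.$$

Fix a small $r<r_0$ and a small ball $\mathcal D$ about $o$. For $|f|\le3r$, the other three faces play no role in $\mathcal D$, so an estimate there is in view exactly when $p<f$. Motion along the line of sight does not change $p$. Therefore

$$\dot p=-\frac{s}{D-s}\,\dot x_1,\qquad |p-y_1|\le Cs. \tag{7}$$

Suppose the camera drifts slowly sideways while turning to keep the edge fixed. Stationary estimates come into view as their values of $p$ reach $f$. Each then falls almost to the wall before $p$ can change much further. A whole wedge of estimates is deposited next to one line, and the strip of wall below the wedge is left empty. Theorem 1 uses a corner of the field of view in the same way, with a point in place of the line.

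## VI. Conclusion

Convergence of every estimate, even uniform convergence, does not make the reconstruction of [1] complete. For solid clouds near a smooth convex scene, an integrable error guarantees coverage, and a flat wall shows that the guarantee has the best possible form. We have not determined whether strictly convex scenes admit a better bound, or whether a bound like (6) holds for a cloud initialised on a single surface.

## Appendix: Proofs

### A. Error Function and Elementary Motions

**Lemma 4.** *For small $s_0$, equation (1) has the form (2) on $N$.*

*Proof.* By convexity, $(y-\zeta)\cdot n(y)$ has a positive lower bound for $y\in\Omega$ and $\zeta\in\mathrm{cl}(\mathbf B)$. The implicit function theorem shows that $\pi(\zeta,P)$ is smooth for $P$ near $\Omega$. It equals $P$ on $\Omega$. Hence

$$\beta(\pi(\zeta,P))-\beta(\pi(x,P))=s(P)\,g(\zeta,x,P)$$

with $g$ smooth up to $\Omega$. At $y\in\Omega$,

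$$g=d\beta_y\left(\frac{y-\zeta}{(y-\zeta)\cdot n}-\frac{y-x}{(y-x)\cdot n}\right).$$

This vanishes only if $\zeta$ lies on the line through $x$ and $y$. So $\epsilon=s^2G$, where $G$ is smooth and is positive on $\Omega\times\mathcal X$. It follows that

$$-\partial_\eta\epsilon=s\,(2G\,n\cdot\eta-s\,\partial_\eta G).$$

By compactness, the bracket is positive for small $s$. ∎

An *elementary motion* is a locally finite concatenation of holds, rotations about the optical centre, and straight translations, all with $\|x\|\le r_0$. Each moving piece has a smooth speed, at most $v_0$, which is positive in its interior and vanishes to infinite order at its ends. Elementary motions are gentle.

**Proposition 5.** *Elementary motions satisfy Assumption 1. While the camera translates backwards along its axis, an estimate that is in view stays in view.*

*Proof.* During a hold or rotation, $\eta$ is constant along any solution. Thus $\chi$ is a known measurable function of time, and (2) is a scalar equation that is Lipschitz in the state.

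During a translation, let $n_i$ be the four inward face normals and put $q_i=n_i\cdot(P-x)$. The estimate is in view when all $q_i>0$. We have

$$\dot q_i=kq_i-n_i\cdot\dot x,\qquad k=\chi sa/\|P-x\|.$$

Hence $q_i\exp(-\int k)$ is strictly increasing, strictly decreasing or constant, according to the direction of translation alone. The signs just after any time are therefore determined by the state at that time, whichever value of $\chi$ is used. Each $q_i$ vanishes identically or at most once. Solving the smooth equation between these finitely many switches gives existence and uniqueness.

For a backward translation, $-n_i\cdot\dot x>0$ for all $i$. This gives the last claim. ∎

A *survey* is a rotation about $x=0$ through a fixed finite list of orientations, with a unit hold at each. We choose the list so that every direction lies inside one of the cones with a fixed margin. Directions from $0$ do not change during a survey. A survey therefore takes bounded time and multiplies every height by at most $e^{-\lambda_-}$. Any motion containing infinitely many surveys satisfies Assumption 2.

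### B. Field-of-View Geometry

We first reduce the dynamics to a question about stationary points. Let $Y(\tau)$, $0\le\tau\le1$, be a continuous path of poses with centres $\|x(\tau)\|<r_0$. Write $V_\tau=V(Y(\tau))$. Call $\tau$ a *contact time* of $P$ if $P\in\mathrm{cl}(V_\tau)$ and $P\notin V_{\tau'}$ for all $\tau'<\tau$.

**Proposition 6.** *Let $Q\subset N$ be compact and $O\subset\mathbb R^3$ open. Suppose each $P\in Q$ lies in some $V_\tau$, and $\pi(x(\tau),P)\in O$ at each of its contact times. Then there is a finite elementary motion, starting at $Y(0)$, such that every estimate starting in $Q$ has its limit in $O$, whatever motion follows.*

*Proof.* Fix a small $\varepsilon>0$. Moving the camera back by $\varepsilon$ along its axis replaces $V_\tau$ by a cone $V_\tau^+$. This cone contains the $c\varepsilon$-neighbourhood of $V_\tau$ and lies within distance $\varepsilon$ of $V_\tau$.

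Choose a partition $0=\tau_0<\dots<\tau_m=1$. Join successive poses $Y(\tau_i)$ by a translation and a shortest rotation. If the partition is fine enough, the part of $\Sigma$ in view stays inside $V_{\tau_i}^+$, both along the join from $Y(\tau_i)$ and along $Y([\tau_i,\tau_{i+1}])$.

At each $Y(\tau_i)$ in turn, move back by $\varepsilon$, hold for time $\lambda_-^{-1}\log(s_0/\varepsilon)$, and return. Then follow the join to the next pose.

Given $P\in Q$, let $i$ be the first index with $P\in V^+_{\tau_i}$. Then

$$\operatorname{dist}(P,V_{\tau_i})\le\varepsilon,\qquad P\notin V_{\tau'}\quad\text{for }\tau'<\tau_i. \tag{8}$$

The estimate is stationary until the backward move at $Y(\tau_i)$. By Proposition 5 it is in view throughout the following hold, after which its height is at most $\varepsilon$. Up to then it has travelled a bounded distance along rays from centres within $\varepsilon$ of $x(\tau_i)$. Its direction from $x(\tau_i)$ has thus changed by at most $C\varepsilon$. By (4), its limit lies in the closed ball of radius $C\varepsilon$ about $\pi(x(\tau_i),P)$.

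For small $\varepsilon$, all these balls lie in $O$. Otherwise, let $\varepsilon\to0$ and take a convergent subsequence of offending pairs $(P,\tau_i)$. Since the cones are open, (8) shows that the limit $(P,\tau)$ consists of a point of $Q$ and one of its contact times. But $\pi(x(\tau),P)\notin O$, a contradiction. ∎

We next aim a corner of the field of view at chosen points of the scene. Take any direction from $0$ as the $z$-axis. For $P=(P_1,P_2,z)$ with $z>0$, put

$$\xi=(P_1,P_2)/z,\qquad w=1/z.$$

Near $\xi=0$ the scene is a Lipschitz graph $w=\varphi(\xi)$, and $\Sigma$ is given by $w>\varphi(\xi)$. From a centre $(\theta,0)$, with $\theta\in\mathbb R^2$, the point $P$ is seen in direction $(\xi-w\theta,1)$.

Orient the camera so that one corner ray of $V$ points along the $z$-axis and the two adjacent faces are symmetric about the negative first axis. For small $q\in\mathbb R^2$, apply the shortest rotation taking that ray to direction $(q,1)$. Define the sectors

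$$W_\kappa=\{u\in\mathbb R^2:|u_2|\le-\kappa u_1\},$$

and put $u=\xi-w\theta-q$. By continuity there are $\kappa>1$ and $b_0>0$ such that, for $\|q\|\le b_0$,

$$P\in\mathrm{cl}(V)\ \Longrightarrow\ u\in W_\kappa, \tag{9}$$

$$u\in W_{1/\kappa},\quad 0<\|u\|\le b_0\ \Longrightarrow\ P\in V. \tag{10}$$

Fix small $b,r>0$, and let $\Theta$ be the triangle $W_{2\kappa}\cap\{\theta_1\ge-r\}$. For $f\in[-2b,2b]^2$ and $\theta\in\Theta$, let $Y(f,\theta)$ be the pose with centre $(\theta,0)$ and $q=f-\varphi(f)\theta$. Its corner ray passes through the scene point with $\xi=f$, and

$$u=\xi-f-(w-\varphi(f))\theta. \tag{11}$$

Call $\{P\in N:z>0,\ \xi\in[-b,b]^2\}$ the *patch*. The following proposition is the main step. Its point is that $F$ does not depend on $\delta$.

**Proposition 7.** *For every compact subset $Q$ of the patch there is a finite set $F\subset\Omega$ with the following property. For every $\delta>0$, some finite elementary motion forces all estimates starting in $Q$ to have limits within $\delta$ of $F$. Its starting pose depends only on the patch.*

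*Proof.* Let $h=\min_Q(w-\varphi(\xi))>0$. Divide $[-2b,2b]^2$ into a square grid of spacing $\ell$, small in terms of $h$. Let $F$ consist of the scene points over the grid points.

*The path.* Fix a small $\varepsilon>0$. With $\theta=(-r,0)$, move $f$ from $(-2b,-2b)$ through the grid column by column, so that $f_1$ never decreases. At each grid point, keep $f$ fixed and let $\theta$ make an *excursion* inside $\Theta$. It traverses complete cross-sections $\theta_1=\text{const}$, at most $\varepsilon$ apart, with $\theta_1$ nondecreasing, until it reaches $0$. It then returns to $(-r,0)$.

*Every point is seen.* Let $P\in Q$. There is a grid point $g$ with

$$|g_2-\xi_2|\le\ell,\qquad \kappa\ell\le g_1-\xi_1\le(\kappa+1)\ell.$$

By (10), $P$ is in view from $Y(g,0)$.

*Contact occurs near $f$.* Let $Y(f,\theta)$ be the pose at a contact time of $P$. The pose $Y(g,0)$ has not occurred earlier, so

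$$f_1-\xi_1\le(\kappa+1)\ell. \tag{12}$$

We claim that $\xi-f\in W_{2\kappa}$. If $w\ge\varphi(f)$, this follows from (9) and (11), because $W_{2\kappa}$ is a convex cone. If $w<\varphi(f)$, then

$$|w-\varphi(f)|\le\varphi(f)-\varphi(\xi)\le C\|\xi-f\|.$$

So $\xi-f$ is within $Cr\|\xi-f\|$ of $W_\kappa$. This proves the claim for small $r$, independently of $Q$.

The claim and (12) give $\|\xi-f\|\le C\ell$. We choose $\ell$ small enough that this implies $w-\varphi(f)\ge h/2$ and $\|d\|<r$, where

$$d=\frac{\xi-f}{w-\varphi(f)}.$$

This choice does not depend on $\varepsilon$.

*Contact occurs near the corner ray.* By (9), $d-\theta\in W_\kappa$. Put $\gamma=\theta_1-d_1\ge0$. Since $\theta_1\ge d_1>-r$, the contact occurs during an excursion, and $f$ is a grid point.

Suppose $\gamma>2\varepsilon$. The excursion has already traversed a cross-section at some $\theta_1'\in(d_1,d_1+\varepsilon]$. Moreover,

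$$|d_2|\le2\kappa|\theta_1|+\kappa\gamma\le2\kappa|\theta_1'|,$$

so that cross-section contains $\theta'=(\theta_1',d_2)$. At $\theta'$, the vector $u$ is a negative multiple of $(1,0)$ with length at most $C\varepsilon$. By (10), $P$ was then in view. This contradicts the definition of a contact time.

Hence $\gamma\le2\varepsilon$, and $\|u\|\le C\varepsilon$ at contact. The line of sight through $P$ therefore meets $\Omega$ within $C\varepsilon$ of $F$. Take $C\varepsilon<\delta$ and apply Proposition 6. ∎

### C. Reconstructions of Dimension Zero

*Proof of Theorem 1.* By compactness, there are finitely many patches whose inner parts

$$U_j=\{y\in\Omega:z>0,\ \xi\in[-b/2,b/2]^2\}$$

cover $\Omega$. Each patch has its own coordinates and its own $b$. We visit the patches cyclically.

At stage $k$, move to $0$, perform a survey, and go to the starting pose of the current patch. Let $t_k$ be the arrival time. Let $Q_k$ be the part of that patch where $s\ge e^{-\lambda_+t_k}/k$. Proposition 7 gives a finite set $F_k$. Choose $0<\delta_k<1/k$ with

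$$(\#F_k)\,\delta_k^{1/k}\le2^{-k}, \tag{13}$$

and perform the corresponding motion.

The whole motion is elementary and contains infinitely many surveys. It is therefore gentle and admissible, and the heights tend to zero uniformly.

Let $K\subset N$ be compact. For large $k$, (3) gives $s(P_{t_k})\ge e^{-\lambda_+t_k}/k$ for all $P_0\in K$. By (4), $P_{t_k}$ is also uniformly close to $L(P_0)$. Thus at every sufficiently late stage devoted to patch $j$, all estimates from $K$ with limit in $U_j$ lie in $Q_k$.

It follows that $\mathrm{cl}(L(K)\cap U_j)$ is covered by $\#F_k$ closed balls of radius $\delta_k$, for infinitely many $k$. By (13), its Hausdorff measure vanishes in every positive dimension. Taking the finite union over $j$ proves the second claim.

The same argument applies to any single solution from the time it enters $N$. Its limit belongs to

$$E_*=\{y\in\Omega:\operatorname{dist}(y,F_k)\le\delta_k\text{ for infinitely many }k\}.$$

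By (13), $\sum_k(\#F_k)\delta_k^\alpha<\infty$ for every $\alpha>0$. So $E_*$ has Hausdorff dimension zero. ∎

**Proposition 8.** *Replace $\chi$ by a Lipschitz function of $R^{\mathsf T}\eta$, with values in $[0,1]$, that is positive exactly on the field of view. For every probability distribution of $P_0$ on $N$, there are a gentle admissible motion and a set of Hausdorff dimension zero that contains $L(P_0)$ almost surely.*

*Proof.* Each survey still contracts all heights by a fixed factor. The only other use of $\chi=1$ in the field of view is in the holds of Proposition 6. During its hold, an estimate has a fixed direction inside the open cone, and so a constant positive weight. Its state at the start of that hold does not depend on the length of the holds.

We can therefore lengthen the holds at stage $k$ until the probability that an estimate lies in $Q_k$ and fails to reach height $\varepsilon$ in its hold is at most $2^{-k}$. The Borel–Cantelli lemma gives $L(P_0)\in E_*$ almost surely. ∎

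### D. Transport of Volume

The observer compresses $\mu$ by only a bounded factor, however long it runs. The reason is that its vector field is tangent to the boundary of the field of view. The approximation step below follows the usual approach to flows of nonsmooth fields [8].

**Lemma 9.** *Under Assumption 1, for all $t\ge0$, $\sigma\le s_0$ and Borel sets $A\subset N$,*

$$\mu\{P_0:s(P_0)\le\sigma,\ P_t\in A\}\le e^{C\sigma}\mu(A).$$

*Proof.* The solution map is Borel, because its graph in path space is Borel and solutions are unique.

Replace $\chi$ by smooth functions $\chi_k$ of $R^{\mathsf T}\eta$, with values in $[0,1]$, that agree with $\chi$ at angular distance more than $1/k$ from the boundary. Denote the resulting solutions by $P_t^k$. They also satisfy (3) and (4), with $\chi_k$ in place of $\chi$.

Write $d\mu=dP/(js)$, where $j$ is smooth and positive on $\mathrm{cl}(N)$. Since $\partial_\eta\chi_k=0$, the divergence of the smoothed field with respect to $\mu$ is

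$$js\operatorname{div}(\chi_ka\eta/j)=\chi_k\,s\,j\operatorname{div}(a\eta/j).$$

Its absolute value is at most $C\chi_ks$, which integrates to at most $C\sigma$ along a trajectory. Liouville's formula proves the lemma for $P^k$.

To pass to the limit, it suffices to take $A$ open and $P_0$ in a compact set $K\subset N\cap\{s\le\sigma\}$. For $\varepsilon>0$, put

$$\Psi_k(P_0)=1_A(P_t^k)+\varepsilon\int_0^t\operatorname{dist}(P_\tau^k,\partial V(X_\tau))^{-1/2}\,d\tau.$$

Up to time $t$, these trajectories stay in a fixed compact subset of $N$. The inverse square root has uniformly bounded $\mu$-integral there, since $\partial V$ lies in four planes. Hence

$$\int_K\Psi_k\,d\mu\le e^{C\sigma}\mu(A)+\varepsilon C_{K,t}.$$

If $\liminf_k\Psi_k(P_0)$ is finite, choose a subsequence that attains it and along which the trajectories converge uniformly. By Fatou's lemma, the limiting curve avoids $\partial V(X_\tau)$ for almost every $\tau$. By dominated convergence it solves (2), so it is the solution from $P_0$.

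As $A$ is open, $1_A(P_t)\le\liminf_k\Psi_k(P_0)$. This is also true when the right side is infinite. Integrate, apply Fatou's lemma again, and let $\varepsilon\to0$. ∎

We now show that the height of an estimate is nearly determined by the scene point below it, unless the estimate has spent a long time near the boundary of the field of view.

*Proof of Theorem 2(a).* Define the time spent near that boundary by

$$H(P_0)=\int_0^\infty 1\{\operatorname{dist}(P_t,\partial V(X_t))\le C_0s(P_t)\}\,dt.$$

Radial projection from $x$ maps $\Omega$ to the unit sphere with uniform bi-Lipschitz constants. It takes each face plane to a great circle. So the part of $\Omega$ within $(C_0+1)s$ of $\partial V$ has area at most $Cs$. It follows that

$$\mu\{P:s(P)\le e(t),\ \operatorname{dist}(P,\partial V(X_t))\le C_0s(P)\}\le\int_0^{e(t)}Cs\,\frac{ds}{s}=Ce(t).$$

Lemma 9 and Fubini's theorem give

$$\int_KH\,d\mu\le CI. \tag{14}$$

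Define the exposure of a scene point, and a corrected logarithmic height, by

$$T_t(y)=\int_0^t1_{V(X_\tau)}(y)\,\lambda(y,X_\tau)\,d\tau,\qquad g_t(P)=\log\frac{\sqrt2\,s(P)}{\sigma}+T_t(y(P)).$$

For fixed $t$, we have $d\mu=dy\,dg_t$. With $y=y(P_t)$, equation (3) gives

$$g_t(P_t)-g_0(P_0)=\int_0^t\Big[1_{V(X_\tau)}(y)\lambda(y,X_\tau)-1_{V(X_\tau)}(P_\tau)\lambda(P_\tau,X_\tau)\Big]d\tau.$$

By (4), $\|P_\tau-y\|\le C_0s(P_\tau)$. The two indicators can therefore differ only at times counted by $H$. At other times the integrand is at most $C\chi s$ in absolute value. Thus

$$|g_t(P_t)-g_0(P_0)|\le\lambda_+H(P_0)+C\sigma. \tag{15}$$

Put $l=\log2$. Then $\mu(K)=l|U|$ and $\int_K|g_0|\,d\mu=l^2|U|/4$. Also $\sigma\le\lambda_+I$, because $e(t)\ge\sigma e^{-\lambda_+t}$. Combining (14) and (15), we get for every $t$

$$\int_K|g_t(P_t)|\,d\mu\le J:=\frac{l^2|U|}{4}+CI.$$

Let $O\supset E$ be open in $\Omega$, and put $m=\mu(K\cap L^{-1}(O))$. For $M>0$, Lemma 9 gives

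$$\begin{aligned}
M\,\mu\{P_0\in K:y(P_t)\in O\}-J
&\le\int_K1_O(y(P_t))\,\big(M-|g_t(P_t)|\big)_+\,d\mu\\
&\le e^{C\sigma}|O|M^2.
\end{aligned}$$

Letting $t\to\infty$ and using Fatou's lemma, we obtain $Mm-J\le e^{C\sigma}|O|M^2$. If $m>0$, take $M=2J/m$. Then

$$m^2\le4e^{C\sigma}J|O|\le l^2(|U|+CI)\,|O|,$$

where the last step uses $\sigma\le\lambda_+I$ again. Taking the infimum over $O$ proves (5). Applying (5) to Borel sets containing $L(K)$ proves (6). ∎

*Proof of Theorem 2(b).* A set of packing dimension less than $2$ is covered by countably many closed sets of upper box dimension less than $2$ [9, Ch. 3]. It suffices to show that $\mu(L^{-1}(E))=0$ for each such set $E\subset\Omega$.

For some $\alpha>0$, the $s$-neighbourhood of $E$ in $\Omega$ has area $O(s^\alpha)$. Hence

$$A_\delta=\{P\in N:s(P)\le\delta,\ \operatorname{dist}(y(P),E)\le(C_0+1)s(P)\}$$

has $\mu(A_\delta)=O(\delta^\alpha)$. By (4), every trajectory with limit in $E$ eventually stays in $A_\delta$. Lemma 9 and Fatou's lemma give $\mu(L^{-1}(E))=O(\delta^\alpha)$. Let $\delta\to0$. ∎

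### E. Sharpness on a Flat Wall

We use the notation of Section V and write $U=[-b,b]^2$. Take $b\le r/10$ and $\sigma$ small enough that, by (4), all trajectories from $K$ stay in $\mathcal D$. Constants may now depend on $b$, $r$ and $v_0$, but not on $\sigma$.

Choose $f_1=-b-C\sigma$ so that $p\ge f_1$ always holds on these trajectories. The *starting pose* has $x_1=0$ and edge $f_1$.

**Proposition 10.** *Suppose the camera is in the starting pose and all estimates from $K$ have heights in $[s_-,s_+]\subset(0,\sigma]$. Put $\ell=rs_-/D$ and $f_j=f_1+(j-1)\ell$. Let $0<\omega\le\min(1,v_0)$ and $1\le m\le\lceil3b/\ell\rceil$.*

*There is an elementary motion of duration at most $Cm/\omega$, ending at $x_1=0$, after which each estimate satisfies one of the following.*

- *It has not moved during this motion, and $p\ge f_{m+1}$.*
- *The first coordinate of its limit is within $C\omega s_+$ of one of $f_1,\dots,f_m$, whatever motion follows.*

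*Proof.* We make $m$ passes, with speeds at most $\omega$. Inductively, pass $j$ starts with $x_1=0$ and edge $f_j$, and all unmoved estimates have $p\ge f_j$. Choose $\Delta\le\omega s_+$ with $r/\Delta$ an integer. A pass has three steps.

1. Alternately increase $x_1$ by $\Delta$, which moves the edge to $f_j+\Delta$, and rotate the edge back to $f_j$. Stop when $x_1=r$, omitting the last rotation.
2. Hold for time $\lambda_-^{-1}\log(1/\omega)$.
3. Translate back to $x_1=0$, then rotate the edge forward to $f_{j+1}$.

The total distance and angle are bounded, so the pass can be made in time $C/\omega$.

Consider an estimate first seen in step 1 or 2. By (7), $p$ is nonincreasing during these steps. Hence $p<f_j+\Delta$ from the time the estimate is seen, and it is in view throughout step 2. Its height after the hold is at most $\omega s_+$.

If $p$ falls below $f_j$, the estimate stays in view for the rest of step 1. By (3) and (7), $p$ can then decrease by at most

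$$C\omega\int_0^\infty s_+e^{-\lambda_-t}\,dt\le C\omega s_+.$$

So $|p-f_j|\le C\omega s_+$ at the end of the hold. Equations (4) and (7) give the second alternative.

An estimate that is still unseen after step 2 has $p\ge f_j+\Delta$. During the return translation the edge decreases, while $p$ increases by $rs/(D-s)\ge\ell$. The estimate thus remains unseen in step 3, and ends with $p\ge f_{j+1}$. ∎

The second alternative confines limits to strips of total area at most

$$Cm\omega s_+. \tag{16}$$

If $m=\lceil3b/\ell\rceil$, the first alternative is impossible, because $p\le b+C\sigma<f_{m+1}$. We call this a *complete sweep*.

*Proof of Theorem 3(a).* Apply Proposition 10 at time zero with $s_-=\sigma/2$ and $s_+=\sigma$. Then repeat surveys forever. The motion is gentle and admissible. The surveys contribute at most $C\sigma$ to $I$, so

$$I\le Cm\sigma/\omega. \tag{17}$$

For a complete sweep, (16) and (17) give $|L(K)|\le C\omega$ and $I\le C/\omega$. Taking $\omega=C/I_0$ proves the claim for all $I_0$ above some constant $I_1$.

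For $I_0\le I_1$, use $m\le b/\ell$. By (4) and (7), the estimates unmoved by the passes have their limits in a rectangle of area at most $(2b-m\ell+C\sigma)(2b+C\sigma)$. Hence

$$|L(K)|\le|U|-2bm\ell+C\sigma+Cm\omega\sigma.$$

Recall that $\ell=r\sigma/(2D)$, and fix $\omega$ to be a small constant. For all $m$ above a constant $m_0$, we obtain

$$|L(K)|\le|U|-cm\sigma,\qquad I\le C_1m\sigma.$$

Take $m=\min(\lfloor I_0/(C_1\sigma)\rfloor,\lfloor b/\ell\rfloor)$. This exceeds $m_0$ when $I_0\ge C\sigma$ and $\sigma$ is small. Since $I_0\le I_1$, we also have $m\sigma\ge cI_0$. Thus

$$|L(K)|\le|U|(1-cI_0)\le\frac{|U|}{1+cI_0}.$$

∎

*Proof of Theorem 3(b).* Let $X^*$ be a pose with centre $0$ and $o\in V(X^*)$. Shrink $\mathcal D$, and with it $U$ and $\sigma$, until $\mathcal D\subset V(X^*)$ and $\lambda(\cdot,X^*)$ takes its values on $\mathcal D\cap\Sigma$ in an interval $[\lambda_1,\lambda_2]$ with

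$$\alpha(2\lambda_2-\lambda_1)<\lambda_1.$$

This is possible by continuity, since $\alpha<1$. Choose $\gamma>\lambda_2-\lambda_1$ such that $\alpha(\lambda_2+\gamma)<\lambda_1$.

At stage $k$, perform a survey and turn to $X^*$, arriving at time $t_k$. Hold for a time $T$, then turn to the starting pose. All heights now lie between

$$s_-=c_ke^{-\lambda_2T}\quad\text{and}\quad s_+=\sigma e^{-\lambda_1T},$$

where $c_k>0$ does not depend on $T$. Perform a complete sweep with $\omega=e^{-\gamma T}$. Proposition 10 and (16) give, with $C_k$ independent of $T$,

$$|L(K)|\le C_ke^{(\lambda_2-\lambda_1-\gamma)T},\qquad t_{k+1}\le C_ke^{(\lambda_2+\gamma)T}.$$

Choose $T$ so large that $\omega\le v_0$, the first bound is at most $1/k$, $s_+\le t_{k+1}^{-\alpha}$, and $t_{k+1}\ge\alpha/\lambda_1$. The resulting motion is gentle and admissible, and $|L(K)|=0$.

From the end of the hold at $X^*$ until $t_{k+1}$, we have $e(t)\le s_+\le t^{-\alpha}$. During the next hold at $X^*$,

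$$e(t)\le t_{k+1}^{-\alpha}e^{-\lambda_1(t-t_{k+1})}\le t^{-\alpha}.$$

Hence $e(t)\le t^{-\alpha}$ for all $t\ge t_2$. ∎
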